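\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\eoe}{\hfill$\lozenge$}
\newcommand{\dfn}{\stackrel{\Delta}{=}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LZ}{\mathrm{LZ}}
\newcommand{\eps}{\epsilon}
\newcommand{\hH}{\hat{H}}
\newcommand{\hI}{\hat{I}}

\allowdisplaybreaks

\begin{document}

\title{Unsynchronized Decoders and Channel Capacity in the\\ Individual-Sequence Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}
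\maketitle

\begin{abstract}
Merhav recently proved a Fano inequality for individual sequences and used it to bound the rate at which a block finite-state decoder can reproduce the input of a channel driven by an individual noise sequence. He asked whether this converse extends to unsynchronized decoders. For a finite-state decoder that reads the channel output once, from left to right, and writes at its own pace, the Fano inequality is false. We show that the converse nevertheless holds, in the limit of small error frequency, for every symbol-wise channel $y_t=f(x_t,v_t)$ and every noise set. It can fail if the channel is not symbol-wise or if the decoder has a second reading head. For a symbol-wise channel and one noise sequence known to the code designer, we find the exact capacity under single-pass decoding. Finally, for additive channels with alphabet size $\alpha$, we find the best possible asymptotic converse in terms of the Lempel--Ziv (LZ) complexity $\rho$ of the noise and the error frequency $\delta$. It is $R\le\log\alpha-[\rho-\phi(\delta)]_+/\kappa$, where $\phi$ is Fano's function, $\kappa=1$ for one one-way head, $\kappa=2$ for one two-way head, and $\kappa=h+1$ for $h\ge2$ one-way heads. With two two-way heads, the LZ complexity of the noise implies no bound below $\log\alpha$.
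\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

In the model of Merhav~\cite{Merhav26}, an unrestricted encoder selects a channel input $x^n$, a deterministic channel combines it with an individual noise sequence $v^n\in\calN$, and a finite-state decoder estimates $x^n$ from the output $y^n$. The decoder has $s$ states, and it writes $m$ symbols for every $m$ symbols that it reads. Its symbol-error frequency $\hat P_e$ then obeys the Fano inequality \cite[Theorem~3.2]{Merhav26}
\begin{equation}
\label{eq:fano}
\phi(\hat P_e)\ge \hH_m(x^n|y^n)-\frac{\log s}{m},
\end{equation}
where $\hH_m$ is the normalized empirical entropy of $m$-blocks. From~\eqref{eq:fano}, Merhav derives the converse
\begin{equation}
\label{eq:old}
R\le C+\phi(\hat P_e)+\text{(vanishing terms)},
\end{equation}
in which $C$ is either the empirical capacity $\hat C_m(\calN)$ or the LZ capacity $C_k(\calN)$ \cite[Theorems~4.1 and~5.2]{Merhav26}.

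The proof of~\eqref{eq:fano} needs reading and writing to stay aligned, and Section~6.2 of~\cite{Merhav26} leaves open whether~\eqref{eq:old} holds without this alignment. There is reason for doubt. A decoder that merely skips some symbols can use a dependence between distant parts of $x^n$ and $y^n$, which block statistics do not detect.

Our starting point is that on a symbol-wise channel, such a dependence constrains the codeword. If $x_t$ is decoded from distant outputs, then $x_t$ is a function of distant inputs. When the decoder makes one pass, these relations contain no cycles, so they determine the codeword wherever the decoder is out of step. A two-way head, or a second head, escapes this argument, and we measure how much it gains.

\subsection{Main Contributions}

All codes below are deterministic, and the encoder is unrestricted. A \emph{single-pass} decoder is a finite-state machine with one one-way reading head and no constraint on when it writes.

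\medskip\noindent
\textbf{1. The converse without synchronization (Theorem~\ref{thm:resync}).}
For every symbol-wise channel, every noise set and every single-pass decoder, \eqref{eq:old} holds with $\phi(\hat P_e)$ replaced by a term that vanishes with $\hat P_e$. For additive channels, $\phi(\hat P_e)$ itself suffices. Section~\ref{sec:failure} shows that~\eqref{eq:fano} fails for these decoders, and that~\eqref{eq:old} fails for general channels and for two heads.

\medskip\noindent
\textbf{2. Exact capacity for one noise sequence (Theorems~\ref{thm:conv} and~\ref{thm:ach}).}
Suppose that the channel is symbol-wise and that the code is designed for a known noise sequence. The capacity under single-pass decoding is then
\[
\lim_{m\to\infty}\liminf_{n\to\infty}\max_{x^n}\bigl[\hI_m(x^n;y^n)-\hI_m(x^n;v^n)\bigr],
\]
and block decoders attain it. The subtracted term is absent from~\eqref{eq:old}. It can lower the bound from $\log|\calX|$ to zero, so this improves on~\eqref{eq:old} for synchronized decoders too.

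\medskip\noindent
\textbf{3. The exact value of additional heads (Theorem~\ref{thm:heads}).}
For an additive channel and a decoder with a fixed number of states,
\begin{equation}
\label{eq:preview}
\rho_\LZ(v^n)\le\kappa\,(\log|\calX|-R)+\phi(\hat P_e)+o(1).
\end{equation}
The best possible coefficient $\kappa$ is as follows.
\begin{center}
\begin{tabular}{c|cc}
 & one head & $h\ge2$ heads\\ \hline
one-way & $1$ & $h+1$\\
two-way & $2$ & no finite value
\end{tabular}
\end{center}
We construct noise sequences and codes that approach every point allowed by~\eqref{eq:preview}. For example, with LZ-incompressible binary noise and vanishing error frequency, the largest possible rate is $0$ for one one-way head, $1/2$ for one two-way head, and $2/3$ for two one-way heads.

\subsection{Related Work}

Besides~\cite{Merhav26}, the results are related to several earlier lines of work.

\medskip\noindent
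\emph{(i) Individual additive noise.}
Shayevitz and Feder~\cite{SF09} studied such noise in the presence of feedback. Lomnitz and Feder~\cite{LF13} bounded the rate of iterated block codes by $\log|\calX|$ minus the compressibility of the noise. Misra and Weissman~\cite{MW12} named this quantity the \emph{porosity} and showed that it is the capacity of finite-state schemes with feedback. Their decoder may emit a variable number of message symbols per step, but their encoder must be finite-state. Here, as in~\cite{Merhav26}, the encoder is arbitrary and the decoder reproduces the channel input.

\medskip\noindent
\emph{(ii) State known at the encoder.}
The formula in item~2 is an individual-sequence version of the Gel'fand--Pinsker expression~\cite{GP80} with the auxiliary variable equal to the input. In the memoryless probabilistic setting, that expression appears in the work of Sumszyk and Steinberg~\cite{SS09} on decoders that must reproduce the channel input.

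\medskip\noindent
\emph{(iii) Two-way and multi-head automata.}
Hierarchies in the number of heads are known for language recognition~\cite{YR78}, and for gambling and compression~\cite{HLLL25,Lutz25}. Carton and Heiber~\cite{CH15} showed that a two-way head does not help to compress a normal sequence. In those problems the machine sees the sequence itself, whereas our decoder sees the noise only after an unknown codeword has been added.

\medskip\noindent
\emph{(iv) Techniques.}
We use crossing sequences~\cite{Hennie65}, the entropy bound for read-$k$ families~\cite{GLSS15}, and the device of fixing coordinates until the remaining ones have high min-entropy~\cite{GLMWZ16}. Our choice of scale by the pigeonhole principle is in the spirit of wringing~\cite{Ahlswede82} and entropy decrement~\cite{Tao16}. The insensitivity of LZ78 to long reversed copies was exploited in~\cite{MMP11}.

\subsection{Paper Organization}

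Section~\ref{sec:model} gives the definitions. Section~\ref{sec:fano} contains the counterexamples and the lemma that takes the place of~\eqref{eq:fano}. Section~\ref{sec:single} treats one noise sequence, and Section~\ref{sec:sets} treats arbitrary noise sets. Section~\ref{sec:heads} deals with two-way and multi-head decoders. Section~\ref{sec:discussion} describes what remains open.

\section{Model, Notation, and Background}
\label{sec:model}

\subsection{Channel Model and Problem Formulation}

\noindent\textbf{Notation.}
The input, output and noise alphabets $\calX,\calY,\calV$ have finite sizes $\alpha\ge2$, $\beta$ and $\nu$. We give $\calX$ the structure of an abelian group. Logarithms are binary, $[n]\dfn\{1,\dots,n\}$, and $[u]_+\dfn\max\{u,0\}$. We often write $x$ for $x^n$, and $x_A$ is its restriction to $A\subseteq[n]$. Constants in $O(\cdot)$ depend only on $\alpha$ and $\beta$. The symbol $o(1)$ refers to $n\to\infty$ with the other parameters fixed, uniformly in the sequences and codes.

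The \emph{$m$-blocks} are the integer intervals $(im,(i+1)m]$. We assume that block lengths divide $n$. Otherwise, an incomplete last block is omitted from empirical distributions and described verbatim, at a cost of $o(1)$ per symbol.

\medskip\noindent\textbf{Channel.}
A general channel is a map $y^n=q(x^n,v^n)$. It is \emph{symbol-wise} if $y_t=f(x_t,v_t)$ for some $f:\calX\times\calV\to\calY$, and we then write $y=f(x,v)$. No invertibility is assumed. It is \emph{additive} if $\calX=\calY=\calV$ and $y_t=x_t+v_t$.

\medskip\noindent\textbf{Decoder.}
The decoder reads a tape whose cells $1,\dots,n$ hold $y^n$ and whose cells $0$ and $n+1$ hold end markers.

\begin{definition}[Unsynchronized finite-state decoder]
A decoder has $s$ states, a fixed initial state, and $h$ heads that start at cell $0$. Each state prescribes one of three actions:
\begin{enumerate}
\item append a given symbol to the output and pass to a given state;
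\item move a given head one cell in a given direction, and pass to a state that depends on the symbol in the cell entered;
\item halt.
\end{enumerate}
The decoder is \emph{one-way} if all moves are to the right, and \emph{two-way} if both directions are allowed. It is \emph{single-pass} if it is one-way and $h=1$. A run is \emph{proper} if the heads stay on the tape and the decoder halts after writing exactly $n$ symbols $\hat x^n$.
\eoe
\end{definition}

A block decoder of~\cite{Merhav26} with $s$ states and block length $m$ is a single-pass decoder with $O(sm\beta^m)$ states.

\medskip\noindent\textbf{Codes and error measure.}
The \emph{error pattern} is $e\dfn x-\hat x$, and $\hat P_e$ is its fraction of nonzero entries. An \emph{$(R,\delta)$-code} for a nonempty set $\calN\subseteq\calV^n$ consists of a decoder and a set $\calC\subseteq\calX^n$ with $|\calC|\ge2^{nR}$, such that the run is proper and $\hat P_e\le\delta$ for all $x\in\calC$ and $v\in\calN$. This is the criterion of \cite[Theorem~4.1]{Merhav26}.

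We always take $0\le\delta<1-1/\alpha$ and set $\phi(\delta)\dfn h_2(\delta)+\delta\log(\alpha-1)$, where $h_2$ is the binary entropy function. Let $B$ be the memoryless distribution that gives probability $1-\delta$ to $0$ and $\delta/(\alpha-1)$ to each other symbol. Then
\begin{equation}
\label{eq:B}
\hat P_e\le\delta\quad\Longrightarrow\quad B(e^n)\ge2^{-n\phi(\delta)}.
\end{equation}
In particular, there are at most $2^{n\phi(\delta)}$ such error patterns.

\subsection{Empirical Entropies and LZ Complexity}

We write $\hH_m$ and $\hI_m$ for entropy and mutual information under the joint empirical distribution of $m$-blocks, divided by $m$. Besides $\hH_m\le\hH_1$, we use two standard facts. First, for every conditional distribution $P$ on blocks,
\begin{equation}
\label{eq:ml}
n\hH_m(x|y)\le-\sum_I\log P(x_I|y_I),
\end{equation}
where $I$ runs over the $m$-blocks. Second, each conditional type contributes at most $1$ to the following sum, so
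\begin{equation}
\label{eq:kraft}
\sum_{x\in\calX^n}2^{-n\hH_m(x|v)}\le(n+1)^{(\alpha\nu)^m}.
\end{equation}
Both facts also hold without conditioning.

If the LZ78 parsing~\cite{ZL78} of $v^n$ has $c$ phrases, then $\rho_\LZ(v^n)\dfn(c\log c)/n$. For the conditional complexity~\cite{Ziv85}, parse the sequence of pairs $(x_t,y_t)$ and group the phrases by their $y$-components. If the groups have sizes $c_l$, then $\rho_\LZ(x^n|y^n)\dfn\frac1n\sum_lc_l\log c_l$. The average of this quantity over separately parsed $k$-blocks is $\bar\rho_k(x|y)$. With $y=q(x,v)$, the two capacities of~\cite{Merhav26} are
\[
\hat C_m(\calN)\dfn\max_x\min_{v\in\calN}\hI_m(x;y),\qquad
C_k(\calN)\dfn\max_x\min_{v\in\calN}\bigl[\hH_k(x)-\bar\rho_k(x|y)\bigr].
\]
We pass from entropies to LZ complexities by a standard inequality, whose proof we recall.

\begin{lemma}[Ziv's inequality, block form]
\label{lem:ziv}
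For all sequences,
\[
\bar\rho_k(x|y)\le\hH_m(x|y)+O(m/\log k),\qquad \rho_\LZ(v)\le\hH_m(v)+o(1).
\]
\end{lemma}

\begin{proof}
Let $P$ be the empirical conditional distribution of the $m$-blocks. Give a phrase the weight $(2m)^{-1}\alpha^{-2m}\prod P(x_I|y_I)$, where the product is over the $m$-blocks that it contains. A phrase has $m$ possible offsets and fewer than $2m$ symbols outside these blocks, and only the last phrase of a parsing can repeat another. Hence the weights in one group sum to at most $1$. By Jensen's inequality, their negative logarithms sum to at least $c_l\log c_l$. There are $O(n/\log k)$ phrases in all, which gives the first bound. For the second, also divide the weight of a phrase of length $\ell$ by $\ell(\ell+1)$, and treat all phrases as one group. This adds at most $2c\log(n/c+1)=o(n)$.
\end{proof}

\section{Fano's Inequality Without Synchronization}
\label{sec:fano}

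\subsection{Three Counterexamples}
\label{sec:failure}

Fix $m$ and let $N=\lfloor\sqrt n\rfloor$. In the examples below, each random block is independent of all but a bounded number of the others. Empirical distributions therefore concentrate, by Chebyshev's inequality.

\medskip\noindent\textbf{The Fano inequality fails.}
Let $y(x)$ consist of $N$ copies of a new symbol $\#$, then $x_1,\dots,x_{n-2N}$, then $N$ copies of a new symbol $*$. A single-pass decoder writes nothing on $\#$, copies the letters of $\calX$, and writes two zeros on $*$. It has $\hat P_e\le2N/n$. For uniformly random $x$, however, $\hI_m(x;y(x))\to0$ and $\hH_m(x|y(x))\to\log\alpha$ in probability.

\medskip\noindent\textbf{The converse fails for general channels.}
Let the channel output $y(x)$ if $\hI_m(x;y(x))\le\eps$, and $\#^n$ otherwise. Then $\hat C_m\le\eps$. The inputs of the first kind form a code of rate $\log\alpha-o(1)$ for the same decoder.

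\medskip\noindent\textbf{The converse fails for two heads.}
Let $v_t=(a_t,b_t)$ and $y_t=(x_t+a_t,b_t)$. Let $\calN$ consist of all $v$ with $b^n=\#^Na_1\cdots a_{n-N}$. For every $x$, a uniformly random $a^n$ gives $\hI_m(x;y)\to0$ in probability, so $\hat C_m(\calN)\to0$. A second one-way head can skip the symbols $\#$ and then read $a_t$ while the first reads $x_t+a_t$. This gives rate $\log\alpha$ with $\hat P_e\le N/n$.

\subsection{Unsynchronized Intervals Carry Almost No Information}

Consider a proper run of a single-pass decoder. Let $z(t)$ be the state that writes $\hat x_t$, and let $j(t)$ be the head position at that moment. The function $j$ is non-decreasing. For $a\le b$, the word $\hat x_{[a,b]}$ is obtained by running the decoder from $z(a)$ on the cells $(j(a),j(b)]$.

Given an integer $d\ge2$, call $t$ \emph{synchronized} if $|j(t)-t|\le d$. A \emph{gap} is a maximal interval of positions that are not synchronized. For synchronized $a\le b$, define the \emph{boundary data} of $[a,b]$ to be $z(a)$, the lag $j(a)-a$, and the $d$ tape symbols on each side of $[a,b]$. They take $O(d+\log s)$ bits, and
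\begin{equation}
\label{eq:local}
\hat x_{[a,b]}\ \text{is a fixed function of $y_{[a,b]}$ and the boundary data.}
\end{equation}
This allows a Fano argument between synchronized positions. The next lemma handles the gaps.

\begin{lemma}[Gap lemma]
\label{lem:gap}
Fix a symbol-wise channel, an $s$-state single-pass decoder, and $v^n$ with $n\ge d^2$. There is a set $\calT$ of labels with
\[
\log|\calT|\le n\eta_d,\qquad \eta_d=O\Bigl(\frac{\log(sd)}{d}\Bigr),
\]
that has the following property. Let $x$ be an input whose run is proper, and let $U$ be a union of at most $2n/d^2$ gaps of that run. Then there is a label $\tau\in\calT$ such that $U$ is a fixed function of $\tau$, and $x_U$ is a fixed function of $(\tau,e_U)$.
\end{lemma}

\begin{proof}
Let $[g,g']$ be one of the gaps. The lag $j(t)-t$ drops by at most $1$ when $t$ increases by $1$. Hence the gap consists of an initial part $G^-$, on which $j(t)<t-d$, and a final part $G^+$, on which $j(t)>t+d$. Either part may be empty. The positions $g-1$ and $g'+1$ are synchronized if they lie in $[n]$, so in all cases
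\[
g-d-1\le j(t)\le g'+d+1\qquad(g\le t\le g').
\]
Cut $G^+$ into pieces of length $d$, the last possibly shorter. For each gap, the label records the endpoints of $G^-$ and $G^+$, and the $d+1$ tape symbols on each side of the gap. It also records $z$ and $j$ at the first position of $G^-$ and of each piece.

Altogether, $O(n/d)$ states and tape symbols are recorded. The endpoints and the head positions form two non-decreasing sequences of length $O(n/d)$ in $\{0,\dots,n+1\}$, for which there are $2^{O((n/d)\log d)}$ choices. This proves the bound on $|\calT|$.

We recover $G^-$ from left to right. For $t\in G^-$, the run from $z(g)$ to the writing of $\hat x_t$ reads only cells in $[g-d,t-1]$. These are already known. We thus obtain $\hat x_t$, then $x_t=\hat x_t+e_t$, and then $y_t=f(x_t,v_t)$.

We recover the pieces of $G^+$ from right to left. A piece $[a,b]$ has $j(a)>a+d>b$. The run from $z(a)$ to the writing of $\hat x_b$ therefore reads only cells in $(b,g'+d+1]$, which are already known. We obtain $\hat x$, $x$ and $y$ on the piece in the same way.
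\end{proof}

\section{Capacity for a Single Noise Sequence}
\label{sec:single}

\subsection{Capacity Definition and Converse}

\begin{definition}[Per-sequence capacity of order $m$]
For a symbol-wise channel, with $y=f(x,v)$,
\[
G_m(v^n)\dfn\max_x\bigl[\hI_m(x;y)-\hI_m(x;v)\bigr]=\max_x\bigl[\hH_m(x|v)-\hH_m(x|y)\bigr].
\]
\end{definition}

\begin{theorem}[Converse for single-pass decoders]
\label{thm:conv}
Let the channel be symbol-wise and let $4\le m\le n$. Every $(R,\delta)$-code for $\{v^n\}$ with an $s$-state single-pass decoder satisfies
\[
R\le G_m(v^n)+\phi(\delta)+O\Bigl(\frac{\log(sm)}{\sqrt m}\Bigr)+\frac{(\alpha\nu)^m\log(n+1)}{n}.
\]
\end{theorem}

\begin{proof}
\textbf{Step 1: Removing the gaps.}
Take $d=\lfloor\sqrt m\rfloor$ and fix a codeword $x$. In each $m$-block that has a synchronized position, take the interval $[a,b]$ from the first such position to the last. Let $\Sigma$ be the union of these intervals. Its complement $U$ is a union of at most $n/m+1\le2n/d^2$ gaps. Let $\tilde x$ equal $x$ on $\Sigma$ and $0$ on $U$, and put $\tilde y=f(\tilde x,v)$. By Lemma~\ref{lem:gap}, the map $x\mapsto(\tilde x,\tau,e_U)$ is injective on $\calC$.

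\textbf{Step 2: A Fano inequality for $\tilde x$.}
Attach to each block a tag giving the relative positions of $a$ and $b$ and the boundary data, or saying that the block has no synchronized position. The number $\Lambda$ of tags satisfies $\log\Lambda=O(d+\log(sm))$. Since $\tilde y=y$ on $\Sigma$, \eqref{eq:local} shows that $\tilde x_I$ is a fixed function of $\tilde y_I$, the tag, and $e_{I\cap\Sigma}$. Extend this function arbitrarily to arguments that do not occur.

Draw the tag uniformly and the errors from $B$. This defines a conditional distribution $P$, the same for all blocks, with $P(\tilde x_I|\tilde y_I)\ge B(e_{I\cap\Sigma})/\Lambda$. By~\eqref{eq:ml},
\[
n\hH_m(\tilde x|\tilde y)\le-\log B(e_\Sigma)+\frac nm\log\Lambda.
\]

\textbf{Step 3: Counting.}
By definition, $\hH_m(\tilde x|v)\le G_m(v)+\hH_m(\tilde x|\tilde y)$. Together with Step~2 and~\eqref{eq:B}, this gives
\[
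2^{-n\hH_m(\tilde x|v)}B(e_U)\ge2^{-n[G_m(v)+\phi(\delta)]}\Lambda^{-n/m}.
\]
Sum over $x\in\calC$. For each label, the values $B(e_U)$ of all possible patterns sum to $1$. By injectivity and~\eqref{eq:kraft}, the left side therefore sums to at most $|\calT|(n+1)^{(\alpha\nu)^m}$. Taking logarithms completes the proof.
\end{proof}

\subsection{Achievability}

\begin{theorem}[Achievability with a block decoder]
\label{thm:ach}
Let the channel be symbol-wise and let $\delta>0$. For every $v^n$ and $m$, there is an $(R,\delta)$-code for $\{v^n\}$ with
\[
R= G_m(v^n)-\frac1m\log\frac{18}{\delta},
\]
whose decoder applies one map $g:\calY^m\to\calX^m$ to every block.
\end{theorem}

\begin{proof}
Take a maximizer in the definition of $G_m(v)$, and let $P(a|b)$ be its empirical distribution of input blocks given output blocks. For $u\in\calV^m$, put $Z(u)\dfn\sum_aP(a|f(a,u))$. By Jensen's inequality, every random input block $X$ satisfies
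\[
\log Z(u)\ge H(X)+\E\log P(X|f(X,u)).
\]
Apply this with the empirical distribution of the input block given the noise block $u$. Writing $\langle\cdot\rangle$ for the average over the blocks $u$ of $v$, we get $\langle\log Z\rangle\ge mG_m(v)$.

Let $\theta=\delta/3$. Independently for each $b$, draw $g(b)$ from $P(\cdot|b)$ with probability $\theta$, and set $g(b)=0^m$ otherwise. The number of input blocks that are decoded correctly under noise $u$ is
\[
M(u)\dfn|\{a:g(f(a,u))=a\}|=\sum_b\mathbf 1\{f(g(b),u)=b\}.
\]
Considering $a=0^m$ shows that $\Pr\{M(u)=0\}\le\theta$. Also, $M(u)$ is a sum of independent indicators, with mean at least $\theta Z(u)$. For each block $u$ of $v$, it follows that
\[
\E\frac1{M(u)+1}=\int_0^1\E\, t^{M(u)}\,dt\le\int_0^1\exp\{-\theta Z(u)(1-t)\}\,dt\le\frac1{\theta Z(u)}.
\]
By Markov's inequality, some $g$ has both $\langle\mathbf 1\{M=0\}\rangle\le\delta$ and $\langle\theta Z/(M+1)\rangle\le3$.

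Let $\calC$ be the product, over the blocks, of the sets of correctly decoded inputs, with an empty set replaced by $\{0^m\}$. Every codeword has $\hat P_e\le\delta$. By Jensen's inequality,
\[
\frac mn\log|\calC|\ge\langle\log(M+1)\rangle-1\ge\langle\log Z\rangle-\log\frac6\theta.\qedhere
\]
\end{proof}

\begin{remark}[Asymptotic capacity]
For an infinite sequence $v$, call $R$ achievable if for every $\delta>0$ there is an $s$ such that $(R,\delta)$-codes for $\{v^n\}$ with $s$-state single-pass decoders exist for all large $n$. Put $\gamma_m=\liminf_nG_m(v^n)$. The supremum of the achievable rates is at most $\liminf_m\gamma_m$ by Theorem~\ref{thm:conv}, and at least $\limsup_m\gamma_m$ by Theorem~\ref{thm:ach}. Hence $\lim_m\gamma_m$ exists and is the capacity.
\eoe
\end{remark}

\begin{remark}[Additive channels]
\label{rem:additive}
For an additive channel, $\hH_m(x,v)=\hH_m(x,y)$, and so
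\begin{equation}
\label{eq:additive}
G_m(v)=\max_y\hH_m(y)-\hH_m(v)=\log\alpha-\hH_m(v)-o(1).
\end{equation}
The capacity is thus the porosity of~\cite{MW12}, although the encoder is now unrestricted. By contrast, \eqref{eq:old} can be vacuous. Over $\mathbb Z_3$, the input $x=v$ gives $y=-x$, so $\hat C_m(\{v\})\ge\hH_m(v)$. For a normal sequence, this tends to $\log3$, while the capacity is zero.

Now let $\calN$ be arbitrary. Theorem~\ref{thm:conv} applies to each of its members, so $R\le\log\alpha-\max_{v\in\calN}\hH_m(v)+\phi(\delta)$ up to vanishing terms. Every $x$ has $\hH_m(x|x+v)\le\hH_m(v)$. Choosing $x$ with nearly uniform block statistics shows that $\log\alpha-\max_{v\in\calN}\hH_m(v)$ is at most $\hat C_m(\calN)+o(1)$. By Lemma~\ref{lem:ziv}, it is also at most $C_k(\calN)+O(m/\log k)+o(1)$. Thus~\eqref{eq:old} holds for additive channels and single-pass decoders with its original term $\phi$.
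\eoe
\end{remark}

\section{The Converse for Arbitrary Noise Sets}
\label{sec:sets}

For a general symbol-wise channel, Theorem~\ref{thm:conv} does not imply~\eqref{eq:old}. The maximin capacities require one input that is good for all $v\in\calN$, and $\calN$ may be large enough to contain a sequence tailored to each codeword. We show that if a noise sequence drives the decoder out of step on one codeword, most related codewords still bring it back into step. Their runs can then be used to describe the original codeword.

\begin{theorem}[Resynchronization and converse]
\label{thm:resync}
Fix $\alpha$ and $\beta$. For every $\eps>0$ there is a $\delta_0>0$ such that for every $s$ there are $m_0$ and $k_0$ with the following property. Let the channel be symbol-wise, and suppose that there is an $(R,\delta_0)$-code for $\calN$ with an $s$-state single-pass decoder. Then, for $m_0\le m\le n$, there is a set $\tilde\calC\subseteq\calX^n$ with $|\tilde\calC|\ge2^{n(R-\eps)}$ and
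\begin{equation}
\label{eq:resync}
\hH_m\bigl(\tilde x\,|\,f(\tilde x,v)\bigr)\le\eps\qquad\text{for all }\tilde x\in\tilde\calC,\ v\in\calN.
\end{equation}
Consequently, for fixed $m\ge m_0$ and $k\ge k_0$,
\[
R\le\min\{\hat C_m(\calN),\,C_k(\calN)\}+3\eps+o(1).
\]
\end{theorem}

\begin{proof}
Let $p\ge2$ be an integer, to be chosen from $\eps,\alpha,\beta$ at the end. Put $L=p^5$ and $\zeta=p^{-2L}/L$. Choose $\delta_0\in(0,\zeta]$ with $\phi(\delta_0)\le\zeta$. Choose $d\ge\log s$ with $\eta_d\le\zeta$ and $d^{-2}\le\zeta$, and put $m_0=p^{2L+1}d^2$.

\textbf{Step 1: Fixing the predictable positions.}
Take a maximal set $S\subseteq[n]$ on which at least $2^{-|S|/p}|\calC|$ codewords share a common pattern. Let $\calC'$ be the set of codewords with that pattern, so that $|\calC'|\ge2^{n(R-1/p)}$. Let $X$ be uniform on $\calC'$, and call the positions outside $S$ \emph{free}. By maximality,
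\begin{equation}
\label{eq:spread}
\Pr\{X_A=w\}\le2^{-|A|/p}\qquad\text{for every set $A$ of free positions and every $w$.}
\end{equation}

\textbf{Step 2: Choosing a scale.}
Number the free positions $r=0,1,\dots$ from left to right. For $0\le i\le L$, let $\calP_i$ partition them according to the value of
\[
\bigl\lfloor r/(d^2p^{2i})\bigr\rfloor \bmod p^{2(L-i)}.
\]
The numbers $\Phi_i\dfn\sum_{T\in\calP_i}H(X_T)$ lie in $[0,n\log\alpha]$. Hence some $i<L$ has
\begin{equation}
\label{eq:scale}
\Phi_i-\Phi_{i+1}\le\frac{n\log\alpha}{L}.
\end{equation}
Put $\ell=d^2p^{2i}$. Divide the free positions into consecutive \emph{groups} of $\ell$ positions, and the groups into consecutive \emph{windows} of $p^2$ groups. The last group and window may be incomplete. Number the groups of each window $0,\dots,p^2-1$. Each of the at most $p^{2L}$ classes $T\in\calP_{i+1}$ is a union of windows, and $\calP_i$ splits $T$ according to the group number.

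\textbf{Step 3: The modified codewords.}
The \emph{span} of a set is the smallest interval containing it. Different groups have disjoint spans. We can therefore choose $g_1<p$ and $g_2\ge p^2-p$ so that, for each of these two numbers, the spans of the groups bearing it have total length at most $n/p$. In a complete window, call the spans of groups $g_1$ and $g_2$ the \emph{guards}, and call the interval strictly between them the \emph{body}.

Retain a window if it is complete and its span has length at most $p^3\ell$ and lies in one $m$-block. Let $\tilde x$ equal $x$ on the bodies of the retained windows and $0$ elsewhere.

We count the free positions outside these bodies. At most $2n/p$ belong to retained windows, and at most $n/p$ belong to windows that are too long. At most $n/m$ windows are incomplete or cross a block boundary, and each has at most $p^2\ell\le m/p$ free positions. The total is at most $4n/p$. Hence $x\mapsto\tilde x$ is at most $\alpha^{4n/p}$-to-one on $\calC'$.

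\textbf{Step 4: Resampling the guards.}
Let $V=V(X)$ be a member of $\calN$ that maximizes $\hH_m(\tilde X|f(\tilde X,v))$. For $T\in\calP_{i+1}$, let $T'\subseteq T$ consist of the groups numbered $g_1$ or $g_2$. Given $X$, draw $X^{(T)}$ uniformly from the words of $\calC'$ that agree with $X$ on $T\setminus T'$.

Then $X^{(T)}$ is uniform on $\calC'$, and it agrees with $X$ on the body of each window of $T$. It depends on $X$, and hence on $V$, only through $X_{T\setminus T'}$. By data processing, subadditivity of entropy and~\eqref{eq:scale},
\begin{equation}
\label{eq:info}
\sum_TI\bigl(X^{(T)}_{T'};V\bigr)\le\sum_TI(X_{T'};X_{T\setminus T'})\le\Phi_i-\Phi_{i+1}\le\frac{n\log\alpha}L.
\end{equation}

\textbf{Step 5: Most guards restore synchronization.}
Run the decoder on $f(X^{(T)},V)$. Since $X^{(T)}$ is a codeword, the run is proper and has at most $\delta_0n$ errors. Call a guard of a window of $T$ \emph{bad} if it contains no synchronized position of this run. Let $N_T$ be the number of bad guards, and let $A\subseteq T'$ be their set of free positions. Thus $|A|=\ell N_T$.

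There are at most $n/d^2$ guards, and each bad guard lies in a gap. By Lemma~\ref{lem:gap}, the pair $(A,X^{(T)}_A)$ is determined by $V$, a label, the error pattern, and the set of bad guards. It therefore belongs to a list $\calL_T(V)$ of at most $2^{3n\zeta}$ pairs. For $u\in\calX^{T'}$, put
\[
\Psi(u,v)\dfn\sum_{(A',w)\in\calL_T(v)}2^{|A'|/p}\,\mathbf 1\{u_{A'}=w\}.
\]
We have $\log\Psi(X^{(T)}_{T'},V)\ge\ell N_T/p$. Under the product of the marginals of $X^{(T)}_{T'}$ and $V$, \eqref{eq:spread} gives $\E\Psi\le2^{3n\zeta}$. The inequality $\E_P\log\Psi\le D(P\|Q)+\log\E_Q\Psi$ now yields
\[
\frac\ell p\,\E N_T\le I\bigl(X^{(T)}_{T'};V\bigr)+3n\zeta.
\]
Call a retained window \emph{bad} if one of its guards is bad, and \emph{good} otherwise. Summing over $T$ and using~\eqref{eq:info}, the expected total length of the bodies of the bad windows is at most
\begin{equation}
\label{eq:bad}
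p^3\ell\sum_T\E N_T\le\frac{p^4n(\log\alpha+3)}{L}=O(n/p).
\end{equation}

\textbf{Step 6: Describing $\tilde X$ block by block.}
Let $\tilde Y=f(\tilde X,V)$. In each good window of $T$, choose positions $a$ in the left guard and $b$ in the right guard that are synchronized in the run of $X^{(T)}$. Define four auxiliary sequences of length $n$, which are blank except as follows.
\begin{enumerate}
\item The first marks $a$, $b$ and the endpoints of the body in each good window. At $a$, it also holds the boundary data of $[a,b]$.
\item The second holds $f(X^{(T)},V)$ on the guards of each good window of $T$.
\item The third holds the nonzero errors of the run of $X^{(T)}$ on the body of each good window of $T$.
\item The fourth holds $X$ on the bodies of the bad windows.
\end{enumerate}
On the body of a good window of $T$, we have $X^{(T)}=\tilde X$, so the tape of that run agrees with $\tilde Y$ there. Each retained window lies in one $m$-block. By~\eqref{eq:local}, every $m$-block of $\tilde X$ is therefore a fixed function of the same block of $\tilde Y$ and of the four sequences. It follows that $\hH_m(\tilde X|\tilde Y)$ is at most the sum of their entropies $\hH_1$.

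A sequence with $M$ non-blank symbols, used with total frequency $\gamma$, has $\hH_1\le\gamma\log(3M/\gamma)$. This bound is concave and increasing for $\gamma\le1$. The first sequence has $\gamma\le4/(p^2d^2)$ and $\log M=O(d)$. The other three have $M=O(1)$ and $\E\gamma=O(1/p)$. This follows, respectively, from Step~3, from $p^{2L}\delta_0\le1/L$, and from~\eqref{eq:bad}. Hence
\[
\E\max_{v\in\calN}\hH_m\bigl(\tilde X|f(\tilde X,v)\bigr)=O\Bigl(\frac{\log p}p\Bigr).
\]

\textbf{Step 7: Conclusion.}
For large $p$, Markov's inequality shows that at least half of the words $x\in\calC'$ have $\max_{v\in\calN}\hH_m(\tilde x|f(\tilde x,v))\le\eps$. Let $\tilde\calC$ be the set of their images. By Steps~1 and~3, $|\tilde\calC|\ge2^{n(R-O(1/p))}$. This is at least $2^{n(R-\eps)}$ for large $p$, which proves the first assertion.

By the unconditional form of~\eqref{eq:kraft}, for each fixed $k$ some $\tilde x\in\tilde\calC$ has $\hH_k(\tilde x)\ge R-\eps-o(1)$. Taking $k=m$ and using~\eqref{eq:resync} gives $\hat C_m(\calN)\ge R-2\eps-o(1)$. For $C_k$, use~\eqref{eq:resync} with $m=m_0$, and choose $k_0$ so that the term $O(m_0/\log k_0)$ in Lemma~\ref{lem:ziv} is at most $\eps$.
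\end{proof}

In particular, the asymptotic converse $R\le\liminf_k\liminf_nC_k(\calN_n)$ for reliable communication \cite[Section~6.1]{Merhav26} holds for all symbol-wise channels and single-pass decoders.

\section{Two-Way and Multi-Head Decoders}
\label{sec:heads}

\subsection{The Attainable Region}

The channel is additive throughout this section. We seek the best converse that depends on the noise only through its LZ complexity.

\begin{definition}[Attainable triples]
Let $R,\rho\in[0,\log\alpha]$ and $0\le\delta<1-1/\alpha$. The triple $(R,\rho,\delta)$ is \emph{attainable} by a class of decoders if for every small $\eps>0$ there is an $s$ such that the following holds for infinitely many $n$. Some $v^n$ with $\rho_\LZ(v^n)\ge\rho-\eps$ admits an $(R-\eps,\delta+\eps)$-code with an $s$-state decoder from the class.
\eoe
\end{definition}

\begin{theorem}[Exact trade-off for additive channels]
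\label{thm:heads}
Let $\kappa=1$ for single-pass decoders, $\kappa=2$ for two-way decoders with one head, and $\kappa=h+1$ for one-way decoders with $h\ge2$ heads. In each case, $(R,\rho,\delta)$ is attainable if and only if
\begin{equation}
\label{eq:region}
\rho\le\kappa\,(\log\alpha-R)+\phi(\delta).
\end{equation}
For two-way decoders with $h\ge2$ heads, every triple is attainable.
\end{theorem}

\subsection{Converse}

Fix an $(R,\delta)$-code for $\{v\}$. Let $X$ be uniform on a subcode $\calC'$, to be chosen below, and put $Y=X+v$ and $E=X-\hat X$. For $A\subseteq[n]$, define
\begin{gather*}
\Delta(A)\dfn\sum_{t\in A}\bigl[\log\alpha-H(Y_t|Y_{[1,t)})\bigr],\qquad
\Delta'(A)\dfn\sum_{t\in A}\bigl[\log\alpha-H(Y_t|Y_{(t,n]})\bigr],\\
\lambda(A)\dfn\E[-\log B(E_A)].
\end{gather*}
These set functions are additive and non-negative. By the chain rule and~\eqref{eq:B},
\begin{equation}
\label{eq:totals}
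\Delta([n])=\Delta'([n])=n\log\alpha-\log|\calC'|,\qquad\lambda([n])\le n\phi(\delta).
\end{equation}
The following lemma turns a decoding rule into a probability assignment for the noise.

\begin{lemma}[A decoding rule predicts the noise]
\label{lem:predict}
Let $S\subseteq A\subseteq[n]$, and suppose that $\hat X_S=g(Y_A)$ for some $g:\calX^A\to\calX^S$. Let $Q$ be the distribution of $\bar Y_S-g(\bar Y_A)-\bar E_S$, where $\bar Y_A$ is uniform and $\bar E_S\sim B$ is independent of it. Then
\[
-\log Q(v_S)\le\Delta(A)+\lambda(S).
\]
\end{lemma}

\begin{proof}
Since $E_S=Y_S-v_S-g(Y_A)$ is a function of $Y_A$, the divergence of the law of $(Y_A,E_S)$ from that of $(\bar Y_A,\bar E_S)$ is $|A|\log\alpha-H(Y_A)+\lambda(S)$. This is at most $\Delta(A)+\lambda(S)$, because conditioning reduces entropy. The map $(y,e)\mapsto y_S-g(y)-e$ sends the first law to the point mass at $v_S$ and the second to $Q$. The claim follows by data processing.
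\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:heads}, necessity]
We bound $\hH_m(v)$ by $\kappa(\log\alpha-R)+\phi(\delta)$ plus an arbitrarily small term, with $m$ bounded independently of $n$. Lemma~\ref{lem:ziv} and the continuity of $\phi$ then give~\eqref{eq:region}. For single-pass decoders, the bound follows from Theorem~\ref{thm:conv} and~\eqref{eq:additive}.

\medskip\noindent\textbf{Case 1: $h$ one-way heads.}
For each $m$-block $I=[a,b]$, record the state that writes $\hat x_a$, and the head positions when $\hat x_a$ and $\hat x_b$ are written. The positions of each head form a non-decreasing sequence, so the full record has $2^{O(nh\log(sm)/m)}$ possible values. Let $\calC'$ be a largest set of codewords with a common record.

Let $J_i$ be the interval of cells that head $i$ enters between the writing of $\hat x_a$ and of $\hat x_b$. Put $A_I=I\cup J_1\cup\dots\cup J_h$. Each cell lies in at most $h+1$ of the sets $A_I$.

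At most $h$ blocks have an end marker in $A_I$, and for these we let $Q_I$ be uniform. For any other block, $\hat X_I=g(Y_{A_I})$. Here $g$ simulates the decoder from the recorded state, feeding head $i$ from $J_i$, and returns $0^m$ if the simulation does not produce $m$ symbols. Let $Q_I$ be the distribution given by Lemma~\ref{lem:predict}. By~\eqref{eq:totals},
\[
-\sum_I\log Q_I(v_I)\le(h+1)(n\log\alpha-\log|\calC'|)+n\phi(\delta)+hm\log\alpha.
\]

As a distribution on $\calX^m$, $Q_I$ depends only on the recorded state and on the positions of the $h+1$ intervals after $A_I$ is renumbered as $1,\dots,r$. For each $r$, there are at most $s(r+1)^{2h+2}$ possibilities. Form a mixture in which each has weight $(2s)^{-1}(r+1)^{-2h-4}$. Give the remaining weight, which is at least $1/2$, to the uniform distribution. Apply~\eqref{eq:ml} to this mixture, and use $\sum_I|A_I|=O(hn)$ and the concavity of the logarithm. The result is
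\[
\hH_m(v)\le(h+1)(\log\alpha-R)+\phi(\delta)+O\Bigl(\frac{h^2\log(sm)}m\Bigr)+o(1).
\]

\medskip\noindent\textbf{Case 2: One two-way head.}
A halting run never repeats a pair (state, head position). It therefore has at most $s(n+2)$ steps, and it crosses each boundary between cells at most $s$ times. Define $z(t)$ and $j(t)$ as before. Let $K\ge3$ be a large integer, and put $\gamma=s\log(sK)/K$.

\emph{Choosing a scale.}
For a given codeword, let $\Sigma_i$ be the set of $t$ such that $t$ and $j(t)$ lie in the same $K^i$-block. These sets increase with $i$, so some $i\in[K]$ has $|\Sigma_{i+1}\setminus\Sigma_i|\le n/K$. Put $m=K^i$. Split each $m$-block $I$ into $I^-$, $I^0$ and $I^+$, according to whether $j(t)$ is to the left of $I$, in $I$, or to its right.

Membership in $\Sigma_{i+1}$ can change between $t$ and $t+1$ only if the output index or the head crosses a boundary of a $K^{i+1}$-block. Hence all but $O(sn/K^{i+1})$ of the $m$-blocks are either disjoint from $\Sigma_{i+1}$ or contained in it. In the first case $I^0$ is empty, and in the second $I\setminus I^0\subseteq\Sigma_{i+1}\setminus\Sigma_i$. Consequently,
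\begin{equation}
\label{eq:pure}
\sum_I\min\{|I^0|,\,m-|I^0|\}=O(sn/K).
\end{equation}

\emph{Fixing the crossings.}
Record $i$. For each $m$-block $I=[a,b]$, record $z(a)$ and $j(a)$. Also record, in order, the crossings of the two boundaries of $I$ that occur between the writing of $\hat x_a$ and of $\hat x_b$. For each crossing, note the boundary, the state that makes the move, and the number of symbols of $\hat x_I$ already written.

The crossings take $O(s\log(sm))$ bits per block. The sequence of values $j(a)$ has total variation at most $s(n+2)$, so it takes $O((n/m)\log(sm))$ bits. Some subcode $\calC'$ of rate $R-O(\gamma)$ therefore has a common record.

The record determines $I^-$, $I^0$ and $I^+$. It also allows each stretch of the run between crossings to be simulated from the part of the tape in which it takes place. Thus $\hat X_{I^-}$ is a function of the tape to the left of $I$, and $\hat X_{I^+}$ is a function of the tape to the right of $I$. Likewise, $\hat X_{I^0}=g_I(Y_I)$. The pair $(I^0,g_I)$, taken relative to the start of $I$, ranges over a fixed set of size $2^{O(s\log(sm))}$.

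\emph{Using the chain rule in both directions.}
We have $H(Y_{I^-}|Y_{[1,a)})\le H(E_{I^-})\le\lambda(I^-)$, and similarly for $I^+$ given the tape to the right. Hence
\[
|I^-|\log\alpha\le\Delta(I)+\lambda(I^-),\qquad|I^+|\log\alpha\le\Delta'(I)+\lambda(I^+).
\]
If $|I^0|\le m/2$, let $Q_I$ be uniform and add these two inequalities. Otherwise, apply Lemma~\ref{lem:predict} with $S=I^0$ and $A=I$, and let $Q_I$ be the product of the resulting distribution and the uniform distribution on $I\setminus I^0$. In both cases,
\[
-\log Q_I(v_I)\le\Delta(I)+\Delta'(I)+\lambda(I)+\min\{|I^0|,m-|I^0|\}\log\alpha.
\]
Apply~\eqref{eq:ml} to the uniform mixture of the $2^{O(s\log(sm))}$ possible distributions $Q_I$. By~\eqref{eq:totals} and~\eqref{eq:pure},
\[
\hH_m(v)\le2(\log\alpha-R)+\phi(\delta)+O(\gamma).
\]
Here $m\le K^K$, and $\gamma\to0$ as $K\to\infty$.
\end{proof}

\subsection{Achievability}

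\begin{proof}[Proof of Theorem~\ref{thm:heads}, sufficiency]
Put $\theta=[\rho-\phi(\delta)]_+/(\log\alpha-\phi(\delta))\in[0,1]$. It suffices to approach the rate and complexity
\begin{equation}
\label{eq:targets}
R^*=\log\alpha-\frac\theta\kappa\bigl(\log\alpha-\phi(\delta)\bigr),\qquad
\rho^*=\theta\log\alpha+(1-\theta)\phi(\delta),
\end{equation}
since $\rho^*\ge\rho$ and $R^*$ is the largest rate allowed by~\eqref{eq:region}. For two two-way heads, we do this with an arbitrary integer $\kappa$ and then let $\kappa\to\infty$.

\textbf{Step 1: Layout.}
Fix a large integer $p$, and let $N\to\infty$ through multiples of $p^2$. The tape consists of a \emph{front} followed by a \emph{tail}. The front has $\kappa$ segments of length $N$. For $h\ge2$ one-way heads, it also has a \emph{timer} segment of length $N/p$. The tail has length $n_2$, where $\kappa N/(\kappa N+n_2)\to\theta$.

We specify the set of outputs $y$, and the codewords are the words $y-v$. Every $p$-th cell of the front is a \emph{flag}. A flag holds a fixed nonzero symbol if it ends a segment, and $0$ otherwise. By counting head positions modulo $p$, a decoder recognizes the ends of the segments with a number of states that does not depend on $N$.

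On the tail, $y$ is arbitrary, the noise has at most $\delta n_2$ nonzero entries, and the decoder copies $y$. The noise on the front is built from a word $w\in\calX^N$. Below, $e$ ranges over all words with at most $\delta N$ nonzero entries.

\textbf{Step 2: One two-way head.}
Denote reversal by a superscript $\mathrm r$. The two segments $A$ and $A'$ carry the noise $w$ and $-w^{\mathrm r}$. The word $y_A$ is arbitrary apart from its flags, and we require
\[
y_{A'}^{\mathrm r}=y_A-w+e
\]
wherever neither of the two cells involved is a flag. The decoder runs to the end of $A'$, copies the front from right to left, and then proceeds to the tail. Apart from $O(N/p)$ positions, it writes
\[
\hat x_A=y_{A'}^{\mathrm r}=x_A+e,\qquad\hat x_{A'}=y_A^{\mathrm r}=x_{A'}-e^{\mathrm r}.
\]

\textbf{Step 3: The other classes.}
Each segment of length $N$ carries the noise $w$, and the timer carries a prefix of $w$. One segment $P$ is a \emph{pilot}, on which we require $y_P=w+e$ off the flags. All other non-flag cells are arbitrary. The decoder writes zeros for the pilot and the timer, and it writes $y_A-y_P$ for every other segment $A$. Off the flags, the error pattern is then $e$ on each segment of length $N$. The heads are scheduled as follows.
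\begin{itemize}
\item \emph{One one-way head.} The pilot is the only segment, and the head writes one zero per cell.
\item \emph{Two two-way heads.} The pilot comes first. The first head scans the tape, and the second rereads the pilot for each later segment.
\item \emph{$h\ge2$ one-way heads.} The order of the segments is $A_1$, $P$, timer, $A_2,\dots,A_h$. Head~1 skips $A_1$ and then scans $P$ while head~2 scans $A_1$. Next, head~1 scans the timer and writes $p+1$ zeros per cell. These are the $N+N/p$ zeros owed for the pilot and the timer. For $i=2,\dots,h$, head~$i$ advances to the start of $P$ and scans it while head~1 scans $A_i$. Finally, head~1 copies the tail.
\end{itemize}
In Steps~2 and~3, one segment of length $N$ contributes at least $N[\phi(\delta)-O(1/p)-o(1)]$ bits through the choice of $e$. Every other non-flag cell contributes $\log\alpha$ bits. The rate is therefore at least $R^*-O(1/p)-o(1)$, and $\hat P_e\le\delta+O(1/p)$.

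\textbf{Step 4: The LZ complexity of the noise.}
Put $\mu=\log_\alpha n$, $\ell=\lceil\mu+\sqrt\mu\rceil$ and $r=\lceil2\sqrt\mu\rceil$. For uniformly random $w$, the probability that some word of length $\ell$ has $r$ disjoint occurrences in $w$ is at most
\[
\alpha^\ell(n\alpha^{-\ell})^r\le\alpha^{\ell-2\mu}\to0.
\]
Fix a $w$ in which no word does. Every word of length $\ell$ then has at most $(\kappa+1)r$ disjoint occurrences in the front.

Every nonempty proper prefix of an LZ78 phrase is an earlier phrase. A phrase of length $\ell+t$ that starts in the front thus gives $t$ disjoint occurrences in the front of its prefix of length $\ell$. Its length is therefore at most $\ell+(\kappa+1)r=(1+o(1))\mu$. Hence at least $(1-o(1))(n-n_2)\log\alpha/\log n$ phrases start in the front.

There are $2^{n_2\phi(\delta)-o(n)}$ admissible noise words for the tail. Given the front, the tail is determined by the phrases that meet it. Each such phrase is specified by an earlier (possibly empty) phrase and one symbol. Thus at most $((n+1)\alpha+1)^{c_2}$ tails are met by $c_2$ or fewer phrases. Some admissible tail is therefore met by at least $(n_2\phi(\delta)-o(n))/\log n$ phrases.

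With this tail, the parsing of $v^n$ has at least $(\rho^*-o(1))n/\log n$ phrases, so $\rho_\LZ(v^n)\ge\rho^*-o(1)$. Since $p$ was arbitrary, \eqref{eq:targets} is approached.
\end{proof}

\begin{remark}[The jump from $1$ to $3$]
The argument of Case~1 gives the coefficient $h+1$ for every $h\ge1$. For $h\ge2$, the timer lets all $h$ readings of the pilot serve other segments, and this coefficient is attained. For $h=1$, Lemma~\ref{lem:gap} lowers it from $2$ to $1$. The value $2$ belongs instead to the two-way head, which can make two segments determine each other.
\eoe
\end{remark}

\section{Discussion}
\label{sec:discussion}

\subsection{The Error Term for General Noise Sets}

Theorem~\ref{thm:resync} settles the converse in the limit of small error frequency, but its $\delta_0$ is exponentially small in a power of $1/\eps$. We have obtained the original term $\phi(\delta)$ only for a single noise sequence (Theorem~\ref{thm:conv}) and for additive channels (Remark~\ref{rem:additive}). We do not know whether $\phi(\delta)$ suffices for all symbol-wise channels and all noise sets.

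\subsection{What Is the Multi-Head Capacity of a Given Sequence?}

Theorem~\ref{thm:heads} concerns the most favorable noise sequence of a given LZ complexity. It does not give the capacity of each sequence, as Section~\ref{sec:single} does for single-pass decoders. For a given sequence and $h\ge2$ one-way heads, our results place the loss from $\log\alpha$ between $1/(h+1)$ times the single-pass loss and the single-pass loss itself. Its exact value must depend on repetitions at long range, which LZ78 does not measure. It would be interesting to relate it to the multi-head compressibilities of~\cite{HLLL25,Lutz25}.

\end{document}
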